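# Polynomial volume in general position: converses to the theorems of Steiner and Federer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volume of the $r$-parallel set of a compact set $S\subset\mathbb R^d$ is a polynomial in $r$ on $[0,\infty)$ when $S$ is convex, and on $[0,\mathrm{reach}(S))$ in general. The converse of the first statement is known to hold for $d=2$ and to fail for $d\ge 3$. We prove that it holds in every dimension once $S$ is in general position: if $S$ is compact and not convex, then for almost every invertible matrix $A$ the parallel volume of $AS$ is not a polynomial on $[0,\infty)$. If $S$ has positive reach, then for almost every $A$ Federer's polynomial is valid on no interval $[0,R)$ extending beyond the reach of $AS$. The latter conclusion holds for every compact set if linear maps are replaced by Baire-generic smooth deformations.

The main tool is a differential identity valid for all compact sets: Cayley's operator $\det(\partial/\partial A)$, applied in the sense of distributions to the parallel volume of $AS$, gives the volume of the $\alpha$-shape of $AS$ up to an explicit factor. Some consequences for set estimation are derived.

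**Keywords:** Parallel volume; Steiner formula; reach; $\alpha$-shape; set estimation

## 1 Introduction

*The background. Volume polynomials in set estimation*

Cuevas and Pateiro-López (2018) estimate the volume and the boundary measure of a compact set by fitting a polynomial to the volume of the union of balls centred at the sample points. Their only shape assumption is that the parallel volume of the set is a polynomial on some interval $[0,R)$. Convex sets satisfy it with $R=\infty$, and sets of positive reach satisfy it with $R$ equal to the reach. Part of the appeal of the assumption is that other sets satisfy it too. This paper asks how much more general it really is.

*Notation*

All compact sets are non-empty. We write $\mu$ for Lebesgue measure, $B(x,r)$ for the closed ball, $\mathrm{conv}$ for the convex hull and $d_H$ for the Hausdorff distance. For compact $C\subset\mathbb R^d$, let
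$$B(C,r)=\{x:d(x,C)\le r\},\qquad V(C,r)=\mu(B(C,r)),$$
and let $\Gamma_C(x)$ be the set of points of $C$ nearest to $x$. The reach of $C$ is the supremum of those $r\geq0$ such that $\Gamma_C(x)$ is a singleton whenever $d(x,C)<r$. The surface area of a convex body $K$ is $L(K)$, and $\Pi_d$ denotes the polynomials of degree at most $d$.

The group $GL(d)$ of invertible matrices carries the Lebesgue measure of $\mathbb R^{d\times d}$. For $I,J\subset\{1,\dots,d\}$ with $|I|=|J|$, the minor of a matrix $M$ with rows $I$ and columns $J$ is $M_{I,J}$. The empty minor equals $1$.

*The problem and the results*

Does a polynomial volume on $[0,\infty)$ force convexity? Does a polynomial volume on $[0,R)$ force the reach to be at least $R$? Taken literally, both questions have a negative answer. For two tangent unit balls in $\mathbb R^3$,
$$V(S,r)=\tfrac{4\pi}{3}(1+r)^3+2\pi(1+r)^2-\tfrac{2\pi}{3}\qquad\text{for all } r\ge0. \tag{1}$$

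We show that every such example is unstable. Theorem 2 states that, for any compact $S$ and almost every $A\in GL(d)$, the function $V(AS,\cdot)$ is a polynomial on $[0,\infty)$ if and only if $S$ is convex. It includes a quantitative version, and it answers the second question in the same sense for sets of positive reach. Since
$$V(AS,r)=|\det A|\,\mu\big(S+rA^{-1}B(0,1)\big),$$
one may equally keep $S$ fixed and use almost any Euclidean norm. Theorem 3 answers the second question for all compact sets, after a generic nonlinear deformation.

*A short account of earlier work*

The first question is the title of Heveling, Hug and Last (2004). They prove the planar case and give counterexamples for $d\ge3$. In all dimensions they obtain convexity from the much stronger hypothesis of a polynomial *local* Steiner formula. Hug, Last and Weil (2006) characterize convexity through parallel volumes taken with respect to one- or two-dimensional gauge bodies.

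Kampf (2012) reproves the planar result from the fact that $V(\mathrm{conv}\,S,r)-V(S,r)\to0$ as $r\to\infty$. In higher dimensions this difference need not tend to zero. The interval of polynomiality is studied statistically by Cholaquidis, Cuevas and Moreno (2024), and for planar reentrant corners by Cholaquidis (2026). To our knowledge, no converse for $d\ge3$ was available that uses only total volumes and gauge bodies close to the ball.

## 2 The polynomial reach and its geometric meaning

The following terminology is that of Cholaquidis, Cuevas and Moreno (2024).

**Definition 1.** *The polynomial reach $R(C)\in[0,\infty]$ of a compact set $C$ is the supremum of those $R\ge 0$ such that $V(C,\cdot)$ agrees on $[0,R)$ with an element of $\Pi_d$.*

**Theorem** (Federer, 1959, Ths. 5.6 and 4.19). *Every compact $C$ satisfies $R(C)\ge\mathrm{reach}(C)$. Positive reach is preserved by bi-Lipschitz diffeomorphisms of $\mathbb R^d$ with Lipschitz derivative.*

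The function $V(C,\cdot)$ is continuous on $[0,\infty)$ and satisfies Kneser's inequality $V(C,\lambda r)\le\lambda^dV(C,r)$ for $\lambda\ge1$; see Stachó (1976). For $r>0$, the map $C\mapsto V(C,r)$ is $d_H$-continuous (Cuevas and Pateiro-López, 2018, Lemma 1). As $\Pi_d$ is closed under pointwise limits on an interval,
$$\{C:R(C)\ge\rho\}\ \text{ is $d_H$-closed for every }\rho\in(0,\infty]. \tag{2}$$

*Between the $\alpha$-shape and the parallel set*

**Definition 2.** *For compact $C$, $r>0$ and $t\in[0,1]$, let*
$$C[r,t]=\{tx+(1-t)z:\ d(x,C)\le r,\ z\in\mathrm{conv}\,\Gamma_C(x)\},\qquad \alpha_r(C)=C[r,0].$$

Thus $C[r,1]=B(C,r)$. For finite $C$, the set $\alpha_r(C)$ is the $\alpha$-shape of Edelsbrunner, Kirkpatrick and Seidel (1983), and the interpolation in $t$ is the one behind the mixed complex of Edelsbrunner (1999).

The convex function
$$u_C(x)=\max_{c\in C}\big(\langle x,c\rangle-\tfrac12\|c\|^2\big)=\tfrac12\big(\|x\|^2-d(x,C)^2\big)$$
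has subdifferential $\partial u_C(x)=\mathrm{conv}\,\Gamma_C(x)$.

We recall three facts about a convex function $w:\mathbb R^d\to\mathbb R$ (Gutiérrez, 2001, Ch. 1). The formula $\mathcal M_w(E)=\mu(\partial w(E))$ defines a locally finite Borel measure, the Monge–Ampère measure. If $w$ is smooth, its density is the Hessian determinant of $w$. If convex functions converge locally uniformly, their Monge–Ampère measures converge against continuous functions of compact support.

By definition,
$$\mu(C[r,t])=\mathcal M_w(B(C,r)),\qquad w=\tfrac t2\|\cdot\|^2+(1-t)u_C. \tag{3}$$
In particular, $\mu(C[r,t])$ is non-decreasing and right-continuous in $r$. The next lemma shows that these volumes detect both convexity and reach.

**Lemma 1.** *Let $C$ be compact, with convex hull $K$ and diameter $\Delta$.*

*(a) We have $\mu(\alpha_r(C))\to\mu(C)$ as $r\to0$. If $K$ has interior points, then*
$$0\le\mu(K)-\mu(\alpha_r(C))\le \Delta^2L(K)/r .$$

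*(b) Let $0<t<1$. Then $C[r,t]=B(C,tr)$ for $0<r<\mathrm{reach}(C)$. If $\rho>\mathrm{reach}(C)$, then $\mu(C[r,t])>V(C,tr)$ for some $r\in(0,\rho)$.*

*Proof.* (a) The limit and the first inequality follow from $C\subset\alpha_r(C)\subset K\cap B(C,2r)$.

Suppose that $B(z,\delta)\subset K$ with $\delta>0$. Then $u_C(x)-\langle x,z\rangle\ge\delta\|x\|-\text{const}$. This function therefore has a minimizer $x$, and $z\in\mathrm{conv}\,\Gamma_C(x)$. Every $c\in C$ satisfies $\|c-x\|\ge d(x,C)\ge\|z-x\|$, which gives
$$2\langle c-z,x-z\rangle\le\|c-z\|^2\le\Delta^2 .$$
Some $c\in C$ has $\langle c-z,x-z\rangle\ge\delta\|x-z\|$. Since $2\delta\le\Delta$, we obtain
$$d(x,C)\le\|x-z\|+\Delta\le\frac{\Delta^2}{2\delta}+\Delta\le\frac{\Delta^2}{\delta}.$$
Hence $K\setminus\alpha_r(C)$ lies within distance $\Delta^2/r$ of $\partial K$. This layer of $K$ has volume at most $L(K)\Delta^2/r$, by the coarea formula and the monotonicity of surface area on convex bodies.

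(b) For each $y\in\mathbb R^d$ there is a unique $x=x(y)$ such that $y=tx+(1-t)z$ for some $z\in\partial u_C(x)$. The map $y\mapsto x(y)$ is continuous, being a rescaled proximal map (Rockafellar, 1970, §31). Thus $C[r,t]=\{y:d(x(y),C)\le r\}$. For $c\in C$,
$$\|y-c\|^2=t\|x-c\|^2+(1-t)\|z-c\|^2-t(1-t)\|x-z\|^2 .$$
Since $\|x-z\|\le d(x,C)$, it follows that
$$d(y,C)\ge t\,d(x,C),\quad\text{with strict inequality if }\|x-z\|<d(x,C). \tag{4}$$
Therefore $B(C,tr)\subset C[r,t]$ for every $r$. If $d(x,C)\le r<\mathrm{reach}(C)$, then $z\in C$ and $\|y-z\|\le tr$, which gives the reverse inclusion.

If $\rho>\mathrm{reach}(C)$, take $x_0$ with two distinct nearest points and $r_0=d(x_0,C)<\rho$. Let $z_0$ be the midpoint of these two points and put $y_0=tx_0+(1-t)z_0$. By (4), $d(y_0,C)>tr_0$. For $r$ slightly larger than $r_0$, the set $C[r,t]\setminus B(C,tr)$ then contains a neighbourhood of $y_0$. □

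## 3 A Steiner formula for arbitrary compact sets

We now show that the volumes $\mu(C[r,t])$ can be recovered from ordinary parallel volumes, by differentiating with respect to a linear deformation of the set.

### 3.1 An auxiliary result

Minors are conveniently handled in the commutative algebra $\bigoplus_k\Lambda^k\mathbb R^d\otimes\Lambda^k\mathbb R^d$, with product
$$(\xi\otimes\zeta)\wedge(\xi'\otimes\zeta')=(\xi\wedge\xi')\otimes(\zeta\wedge\zeta').$$
Put $e_{ij}=e_i\otimes e_j$. The product $e_{ij}\wedge e_{ml}$ is antisymmetric in $(i,m)$, and also in $(j,l)$. We identify a matrix $M$ with $\sum M_{ij}e_{ij}$, so that
$$M^{\wedge k}=k!\sum_{|I|=|J|=k}M_{I,J}\,e_I\otimes e_J , \tag{5}$$
where $e_I$ is the exterior product of the $e_i$, $i\in I$, in increasing order.

For a smooth vector field $p$ on $\mathbb R^d$, let $Dp$ be the matrix with entries $(Dp)_{ij}=\partial_ip_j$, where $\partial_i=\partial/\partial x_i$. Symmetry of second derivatives gives $\sum_me_{ml}\wedge\partial_mDp=0$ for each $l$. The same then holds with $(Dp)^{\wedge k}$ in place of $Dp$. Integrating by parts,
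$$\int Dq\wedge(Dp)^{\wedge k}\,dx=0\quad\text{for every smooth, compactly supported field }q. \tag{6}$$

It follows that, for smooth functions $u,h_1,h_2$ with $h_1$ compactly supported,
$$\int h_1\,D\nabla h_2\wedge(D\nabla u)^{\wedge k}\,dx=\int h_2\,D\nabla h_1\wedge(D\nabla u)^{\wedge k}\,dx. \tag{7}$$
Indeed, (6) with $q=h_1\nabla h_2$ and with $q=h_2\nabla h_1$ shows that the automorphism $e_{ij}\mapsto e_{ji}$ exchanges the two sides. It also fixes each side, because Hessians are symmetric.

Finally, let $\mathcal D=\sum_{i,j}e_{ij}\,\partial/\partial A_{ij}$.

**Lemma 2.** *Let $S\subset\mathbb R^d$ be compact and $\varphi\in C_c^\infty(0,\infty)$. There are locally Lipschitz functions $F_{I,J}$ on $GL(d)$, for $0\le|I|=|J|\le d$, with the following properties. For all $A\in GL(d)$ and $t\in[0,1]$,*
$$\int\varphi(r)\,\mu\big((AS)[r,t]\big)\,dr=\sum_{k=0}^dt^{d-k}(1-t)^k\sum_{|I|=|J|=k}A_{I,J}F_{I,J}(A). \tag{8}$$
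*Moreover, the functions $N_k=k!\sum_{|I|=|J|=k}F_{I,J}\,e_I\otimes e_J$ satisfy*
$$\mathcal D\wedge N_k=(k+1)N_{k+1},\qquad 0\le k<d, \tag{9}$$
*as distributions and almost everywhere.*

Taking $t=1$ in (8) shows that $N_0(A)=\int\varphi(r)V(AS,r)\,dr$.

*Proof. Step 1: smoothing.* Let $g(s)=\int_{\sqrt{2s}}^\infty\varphi(r)\,dr$ for $s\ge0$, and $g(s)=g(0)$ for $s<0$. This function is smooth and vanishes for large $s$. Fix a probability measure $\nu$ with support $S$. For $\varepsilon>0$ define
$$f(x,A)=-\varepsilon\log\int_S e^{-\|x-Aa\|^2/(2\varepsilon)}\,d\nu(a).$$
Then $f$ is smooth, $f\ge\frac12d(x,AS)^2$, and $f\to\frac12d(x,AS)^2$ pointwise as $\varepsilon\to0$.

Let $\mathbb E$ denote expectation in $a$ under the probability measure proportional to $e^{-\|x-Aa\|^2/(2\varepsilon)}d\nu(a)$. Put
$$v=x-Aa,\qquad p=\mathbb E\,a,\qquad \omega=Dp,\qquad u=\tfrac12\|x\|^2-f,\qquad\eta=D\nabla u .$$
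Differentiation under the integral gives
$$\nabla f=\mathbb E\,v,\qquad \nabla u=Ap,\qquad\varepsilon\omega_{ij}=-\mathrm{Cov}(v_i,a_j),\qquad \eta=\omega A^{T}=\varepsilon^{-1}\mathrm{Cov}(Aa). \tag{10}$$
In particular, $u$ is convex in $x$, so its pointwise convergence to $u_{AS}$ is locally uniform in $x$. Define
$$N_k^\varepsilon(A)=\int g(f)\,\omega^{\wedge k}\,dx .$$
When $A$ ranges over a compact subset of $GL(d)$, the functions $g(f)$, $g'(f)$ and $g''(f)$ vanish for $x$ outside a fixed ball $Q$, independent of $\varepsilon$.

*Step 2: the recursion.* By (10),
$$\frac{\partial f}{\partial A_{ij}}=-\mathbb E(v_ia_j)=-(\partial_if)\,p_j+\varepsilon\omega_{ij}. \tag{11}$$
Similarly,
$$\varepsilon\frac{\partial p_l}{\partial A_{ij}}=\mathrm{Cov}(v_ia_j,a_l)=\big[\mathbb E(v_ia_ja_l)-(\partial_if)\,p_jp_l\big]+\varepsilon\,\omega_{ij}p_l .$$
The bracket is symmetric in $(j,l)$, so it disappears when summed against $e_{ij}\wedge e_{ml}$. Also, $\partial_m\omega_{ij}$ is symmetric in $(i,m)$. Hence
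$$\mathcal D\wedge\omega=\sum_{i,j,m,l}\partial_m(\omega_{ij}p_l)\;e_{ij}\wedge e_{ml}=\omega\wedge\omega. \tag{12}$$
From (11) and (12),
$$\mathcal D\wedge N_k^\varepsilon=\int g'(f)\,(-\nabla f\otimes p+\varepsilon\omega)\wedge\omega^{\wedge k}\,dx+k\int g(f)\,\omega^{\wedge(k+1)}dx .$$
Apply (6) to $q=g(f)p$, for which $Dq=g'(f)\nabla f\otimes p+g(f)\omega$. The result is
$$\mathcal D\wedge N_k^\varepsilon=(k+1)N_{k+1}^\varepsilon+\varepsilon\int g'(f)\,\omega^{\wedge(k+1)}dx. \tag{13}$$

*Step 3: bounds independent of $\varepsilon$.* Keep $A$ in a compact subset of $GL(d)$. As $\eta$ is positive semidefinite, each of its minors is at most $\det(\mathrm{Id}+\eta)$ in absolute value. The map $x\mapsto x+\nabla u(x)$ is injective, and $\nabla u$ takes values in $\mathrm{conv}(AS)$. By a change of variables,
$$\int_Q|\eta_{I,J}|\,dx\le\int_Q\det(\mathrm{Id}+\eta)\,dx\le\mu\big(Q+\mathrm{conv}(AS)\big). \tag{14}$$
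Thus the functions $H_k^\varepsilon=\int g(f)\,\eta^{\wedge k}dx$ are uniformly bounded.

To bound their derivatives we integrate by parts twice, as in the Chern–Levine–Nirenberg estimates for Monge–Ampère operators. Let a dot denote differentiation in one entry of $A$. Since $\dot\eta=-D\nabla\dot f$, identity (7) gives
$$\dot H_k^\varepsilon=\int g'(f)\dot f\,\eta^{\wedge k}dx-k\int\dot f\,\big[g'(f)(\mathrm{Id}-\eta)+g''(f)\nabla f\otimes\nabla f\big]\wedge\eta^{\wedge(k-1)}dx ,$$
where the second term is absent for $k=0$. Both $\nabla f=\mathbb E\,v$ and $\dot f=-\mathbb E(v_ia_j)$ are bounded on $Q$, uniformly in $\varepsilon$. Every component of the integrands is therefore a sum of minors of $\eta$ with bounded coefficients. By (14), $\dot H_k^\varepsilon$ is uniformly bounded.

Since $\omega=\eta(A^T)^{-1}$, the Cauchy–Binet formula expresses the minors of $\omega$ as linear combinations of those of $\eta$, with coefficients that are smooth functions of $A$ alone. Hence the $N_k^\varepsilon$ are locally bounded and locally Lipschitz, uniformly in $\varepsilon$. For the same reason, the last term of (13) is $O(\varepsilon)$, locally uniformly in $A$.

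*Step 4: the limit.* By the Arzelà–Ascoli theorem, along some sequence $\varepsilon\to0$ all the $N_k^\varepsilon$ converge locally uniformly to locally Lipschitz functions $N_k$. By (5), their coefficients are $F_{I,J}=\lim\int g(f)\,\omega_{I,J}\,dx$. Equation (13) gives (9) as distributions. It then holds almost everywhere, since $N_k$ is locally Lipschitz.

Expanding in principal minors and using Cauchy–Binet again,
$$\det\big(t\,\mathrm{Id}+(1-t)\eta\big)=\sum_{k=0}^dt^{d-k}(1-t)^k\sum_{|I|=|J|=k}A_{I,J}\,\omega_{I,J}.$$
Multiply by $g(f)$ and integrate. The right side tends to the right side of (8).

On the left is the Monge–Ampère density of $\frac t2\|x\|^2+(1-t)u$. Its mass on $Q$ is bounded by (14), and $g(f)$ converges uniformly. With $w$ as in (3) for $C=AS$, the left side therefore tends to
$$\int g\big(\tfrac12d(x,AS)^2\big)\,d\mathcal M_w(x)=\int\varphi(r)\,\mathcal M_w\big(B(AS,r)\big)\,dr .$$
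By (3), this is the left side of (8). □

### 3.2 The formula

Define the differential operators
$$\partial_{I,J}=\det\Big(\frac{\partial}{\partial A_{ij}}\Big)_{i\in I,\,j\in J},\qquad\Omega_k=\frac1{k!}\sum_{|I|=|J|=k}A_{I,J}\,\partial_{I,J}.$$
These are the operators of Cayley and Capelli from classical invariant theory; see Caracciolo, Sokal and Sportiello (2013).

**Theorem 1.** *Let $S\subset\mathbb R^d$ be compact, $r>0$ and $t\in[0,1]$. As distributions in $A\in GL(d)$,*
$$\mu\big((AS)[r,t]\big)=\sum_{k=0}^dt^{d-k}(1-t)^k\,\Omega_kV(AS,r). \tag{15}$$
*In particular,*
$$\mu\big(\alpha_r(AS)\big)=\frac{\det A}{d!}\,\det\Big(\frac{\partial}{\partial A}\Big)V(AS,r). \tag{16}$$

*Proof.* Iterating (9) gives $\mathcal D^{\wedge k}N_0=k!\,N_k$. The entries of $\mathcal D$ commute, so (5) applies to it, and $F_{I,J}=\partial_{I,J}N_0/k!$ for $|I|=|J|=k$. Thus (8) is identity (15) integrated in $r$ against $\varphi$.

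Now let $\varphi$ run through smooth probability densities supported in $(r,r+1/m)$, with $m\to\infty$. Both $\mu((AS)[r,t])$ and $V(AS,r)$ are right-continuous in $r$ and locally bounded in $(A,r)$. Their averages therefore converge in $L^1_{\rm loc}(GL(d))$, which proves (15). Setting $t=0$ gives (16). □

Below the reach, Lemma 1(b) shows that the left side of (15) is Federer's polynomial evaluated at $tr$. So (16) extends the extraction of the constant term to all compact sets. For $d=1$ it reduces to the elementary fact that, for almost every $r$, $V-r\,\partial V/\partial r$ is the length of the set after its gaps shorter than $2r$ have been filled.

That $\mu(C[r,t])$ is a polynomial in $t$ is an instance of the known Steiner formula for Hessian measures (Colesanti and Hug, 2000). The new point is that its coefficients are derivatives of the total parallel volume. For finite sets, the first derivative is given by the formula of Csikós (1998), and Edelsbrunner (1995) goes in the opposite direction, computing the volume of a union of balls from its $\alpha$-complex. A different, non-polynomial Steiner formula for general closed sets is due to Hug, Last and Weil (2004).

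## 4 The converse theorems

### 4.1 Linear images

**Theorem 2.** *Let $d\ge1$ and let $S\subset\mathbb R^d$ be compact. For almost every $A\in GL(d)$, the set $C=AS$ has all the following properties.*

*(a) If $V(C,\cdot)$ agrees with an element of $\Pi_d$ on an open interval $U\subset(0,\infty)$, then so does $r\mapsto\mu(C[r,t])$, for every $t\in[0,1]$.*

*(b) If $K=\mathrm{conv}\,C$ has interior points and $R(C)>0$, then*
$$\mu(K\setminus C)\le(d+1)\,2^d\,\frac{\mathrm{diam}(C)^2\,L(K)}{R(C)} . \tag{17}$$

*(c) $V(C,\cdot)$ is a polynomial on $[0,\infty)$ if and only if $S$ is convex.*

*(d) If $S$ has positive reach, then $R(C)=\mathrm{reach}(C)$.*

*Proof.* (a) The derivative of a locally Lipschitz function vanishes almost everywhere on its zero set (Evans and Gariepy, 1992, §3.1.2). So, for a fixed $\varphi$, (9) shows that $N_{k+1}=0$ almost everywhere on $\{N_k=0\}$. By induction and (8), the following implication holds for all $A$ outside a null set depending on $\varphi$:
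$$\int\varphi(r)V(AS,r)\,dr=0\quad\Longrightarrow\quad\int\varphi(r)\,\mu\big((AS)[r,t]\big)\,dr=0\ \text{ for all }t\in[0,1]. \tag{18}$$

For each compact interval in $(0,\infty)$ with rational endpoints, choose a countable $C^{d+1}$-dense family among the smooth functions $\psi$ supported in that interval. Discard the null sets corresponding to all the functions $\varphi=\psi^{(d+1)}$.

Let $A$ be one of the remaining matrices, and suppose that $V(C,\cdot)$ agrees with an element of $\Pi_d$ on $U$. Then the hypothesis of (18) holds for every chosen $\psi$ supported in $U$. By density,
$$\int\psi^{(d+1)}(r)\,\mu(C[r,t])\,dr=0\qquad\text{for all }\psi\in C_c^\infty(U).$$
Thus $\mu(C[r,t])$ agrees with an element of $\Pi_d$ almost everywhere on $U$. By right-continuity it does so everywhere on $U$.

(b) By (a), there is $q\in\Pi_d$ with $q(r)=\mu(K)-\mu(\alpha_r(C))$ on $(0,R(C))$. Lemma 1(a) gives $q(0)=\mu(K\setminus C)$, and $0\le q(r)\le \mathrm{diam}(C)^2L(K)/r$ on that interval. Differences of order $d+1$ annihilate $q$. Hence, for $0<h<R(C)/(d+1)$,
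$$q(0)=\sum_{j=1}^{d+1}(-1)^{j+1}\binom{d+1}{j}q(jh)\le\frac{2^d\,\mathrm{diam}(C)^2L(K)}{h}.$$
Let $h$ increase to $R(C)/(d+1)$.

(c) One implication is Steiner's theorem. Conversely, suppose that $V(C,\cdot)$ is a polynomial on $[0,\infty)$. Its growth forces its degree to be $d$, so $R(C)=\infty$. If $K$ has interior points, (17) gives $\mu(K\setminus C)=0$. As $K\setminus C$ is relatively open in $K$, it is empty, and $S$ is convex.

It remains to treat a non-convex $S$ whose affine hull has dimension $m$, with $1\le m<d$. After a translation and a fixed linear change of coordinates, $S\subset\mathbb R^m\times\{0\}$. For any compact $C'\subset\mathbb R^m\times\{0\}$ and $\lambda>0$,
$$\int_0^\infty2\lambda r\,e^{-\lambda r^2}V(C',r)\,dr=\int_{\mathbb R^d}e^{-\lambda d(x,C')^2}dx=\Big(\frac\pi\lambda\Big)^{\frac{d-m}2}\int_{\mathbb R^m}e^{-\lambda d(x,C')^2}dx .$$
If $V(C',\cdot)\in\Pi_d$, the last integral is a linear combination of the powers $\lambda^{(d-m-j)/2}$, $0\le j\le d$. It is bounded as $\lambda\to\infty$, so no positive power occurs. By uniqueness of Laplace transforms, the parallel volume of $C'$ within $\mathbb R^m$ is also a polynomial.

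By the case already proved, the set $Z$ of those $T\in GL(m)$ for which $TS$ has polynomial parallel volume in $\mathbb R^m$ is null. It is closed by (2). Membership in $Z$ depends only on $T^TT$, so $Z=\{T:T^TT\in Z'\}$ for a relatively closed set $Z'$ of positive definite matrices. The map $T\mapsto T^TT$ is a submersion onto the positive definite cone, so $Z'$ is null.

Let $A_1$ consist of the first $m$ columns of $A$. The set $AS$ is congruent to $(A_1^TA_1)^{1/2}S$, so $R(AS)=\infty$ implies $A_1^TA_1\in Z'$. As $A\mapsto A_1^TA_1$ is also a submersion, such $A$ form a null set.

(d) By Federer's theorem, $0<\mathrm{reach}(C)\le R(C)$. By (a), the function
$$r\mapsto\mu\big(C[r,\tfrac12]\big)-V\big(C,\tfrac r2\big)$$
is a polynomial on $(0,R(C))$. It vanishes on $(0,\mathrm{reach}(C))$ by Lemma 1(b), hence on all of $(0,R(C))$. The second assertion of Lemma 1(b) now rules out $R(C)>\mathrm{reach}(C)$. □

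For a non-convex $S$, the exceptional matrices in (c) form a closed set by (2), so this set is nowhere dense as well as null. Example (1) shows that it can be non-empty.

### 4.2 Smooth deformations

Positive reach cannot be dropped from Theorem 2(d): every invertible linear image of an L-shaped polygon has reach zero and positive polynomial reach. Nonlinear deformations remove this restriction.

Fix an integer $m\ge2$. Consider the Banach space of $C^m$ maps $Y:\mathbb R^d\to\mathbb R^d$ with bounded derivatives of orders $0,\dots,m$. Let $\mathcal U$ be its open subset defined by $\sup_x\|DY(x)\|<1$, in operator norm. For $Y\in\mathcal U$, the map $\Phi_Y=\mathrm{id}+Y$ is a bi-Lipschitz diffeomorphism, and both it and its inverse have Lipschitz derivatives.

**Theorem 3.** *Let $S\subset\mathbb R^d$ be compact. For all $Y$ outside a meagre subset of $\mathcal U$,*
$$R(\Phi_Y(S))=\mathrm{reach}(\Phi_Y(S)).$$
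*In particular, $S$ has positive reach if and only if $R(\Phi_Y(S))>0$ for all $Y$ in some neighbourhood of $0$.*

*Proof.* By (2), the sets $\mathcal F_\rho=\{Y\in\mathcal U:R(\Phi_Y(S))\ge\rho\}$ are closed in $\mathcal U$. The union of their boundaries, over rational $\rho>0$, is therefore meagre. For the first assertion it suffices to show that $C=\Phi_Y(S)$ has reach at least $\rho$ whenever $Y$ is interior to $\mathcal F_\rho$. The second assertion then follows from the theorems of Baire and Federer.

Suppose instead that some $x_0$ with $r_0=d(x_0,C)<\rho$ has distinct nearest points $a,b\in C$. Choose coordinates in which $a=-\ell e$ and $b=\ell e$, with $\ell>0$ and $\|e\|=1$. Take $0<\delta<\ell/4$ with $4\delta(\rho+2\delta)\le\ell^2$. Let $\psi$ be smooth, with $0\le\psi\le1$, $\psi(0)=1$ and support in the interior of $B(0,\delta)$.

Put $C_1=C\cap B(a,\delta)$ and $C_2=C\cap B(b,\delta)$, and let $C_0$ be the closure of the rest of $C$, possibly empty. For $0<\tau\le\delta$, push the two pieces towards each other:
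$$C_1'=\{c+\tau\psi(c-a)e:c\in C_1\},\qquad C_2'=\{c-\tau\psi(c-b)e:c\in C_2\}.$$
Let $V_{00},V_{10},V_{01},V_{11}$ be the parallel volume functions obtained by moving neither piece, the first, the second, or both. For small $\tau$, all four sets are images of $S$ under deformations belonging to $\mathcal F_\rho$. Hence
$$W=V_{10}+V_{01}-V_{00}-V_{11}$$
is a polynomial on $[0,\rho)$.

Fix $r<\rho$, and let $\chi_i,\chi_i'$ be the indicators of $B(C_i,r),B(C_i',r)$, with $\chi_0=0$ if $C_0$ is empty. The indicator of $B(C,r)$ is $1-(1-\chi_0)(1-\chi_1)(1-\chi_2)$, and likewise for the other three sets. Therefore
$$W(r)=\int(1-\chi_0)(\chi_1'-\chi_1)(\chi_2'-\chi_2)\,dx. \tag{19}$$
The last two factors vanish outside $B(a,r+2\delta)$ and $B(b,r+2\delta)$, respectively. So $W(r)=0$ for $r<\ell-2\delta$, and thus $W=0$ on $[0,\rho)$.

We claim that the integrand in (19) is non-negative. If $|\langle x,e\rangle|\le\ell/2$, no displacement increases the distance to $x$, so $\chi_1'\ge\chi_1$ and $\chi_2'\ge\chi_2$ at $x$. If $\langle x,e\rangle<-\ell/2$ and $\chi_2'(x)\ne\chi_2(x)$, then $\|x-b\|\le r+2\delta$ and
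$$\|x-b\|-\|x-a\|=\frac{-4\ell\langle x,e\rangle}{\|x-a\|+\|x-b\|}>\frac{\ell^2}{\rho+2\delta}\ge4\delta .$$
Then $\|x-a\|<r-2\delta$, so $\chi_1(x)=\chi_1'(x)=1$ and the integrand is zero. The case $\langle x,e\rangle>\ell/2$ is symmetric.

Finally, $\langle x_0,e\rangle=0$, so both $d(x_0,C_1')$ and $d(x_0,C_2')$ are smaller than $r_0$. For $r$ slightly below $r_0$, the integrand equals $1$ near $x_0$. This gives $W(r)>0$, a contradiction. □

## 5 Consequences for estimation

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an iid sample from any distribution with compact support $S$, so that $d_H(\mathcal X_n,S)\to0$ almost surely. The residual of the minimum distance fit of Cuevas and Pateiro-López (2018), computed from the transformed sample $A\mathcal X_n$, is
$$\mathrm{Res}_n(a,b)=\min_{q\in\Pi_d}\ \sup_{a\le r\le b}|V(A\mathcal X_n,r)-q(r)|,\qquad0<a<b.$$

**Corollary 1.** *(a) Let $A$ be a random matrix with a density, independent of the sample. The following hold with probability one. We have $\mathrm{Res}_n(a,b)\to0$ for all $0<a<b$ if and only if $S$ is convex. If $S$ has positive reach and $b>0$, then $\mathrm{Res}_n(a,b)\to0$ for all $a\in(0,b)$ if and only if $b\le\mathrm{reach}(AS)$.*

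*(b) Fix $r>0$ and a smooth probability density $\kappa$ with compact support in $GL(d)$. For every compact $C$,*
$$P_C(t)=\int\frac{\mu\big((AC)[r,t]\big)}{|\det A|}\,\kappa(A)\,dA,\qquad 0\le t\le1,$$
*is a polynomial of degree at most $d$, with $\mu(C)\le P_C(0)\le\mu(\mathrm{conv}\,C)$. The coefficients of $P_{\mathcal X_n}$ and $P_S$ differ by at most $c\,d_H(\mathcal X_n,S)$, where $c$ depends only on $d$, $r$, $\kappa$ and $\mathrm{diam}(S)$.*

*Proof.* Put $\delta=\|A\|\,d_H(\mathcal X_n,S)$. If $\delta<r$, then $B(AS,r-\delta)\subset B(A\mathcal X_n,r)\subset B(AS,r)$, and Kneser's inequality gives
$$0\le V(AS,r)-V(A\mathcal X_n,r)\le\frac{d\,\delta}{r}\,V(AS,r). \tag{20}$$
This bound is trivial if $\delta\ge r$.

By (20), $\mathrm{Res}_n(a,b)$ converges to the uniform distance on $[a,b]$ between $V(AS,\cdot)$ and $\Pi_d$. That distance vanishes for all $a\in(0,b)$ exactly when $b\le R(AS)$. Part (a) now follows from Theorem 2(c) and (d).

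By Theorem 1,
$$P_C(t)=\sum_{k=0}^dt^{d-k}(1-t)^k\int\kappa_k(A)\,V(AC,r)\,dA ,$$
where $\kappa_k$ is the smooth, compactly supported function obtained by applying the formal adjoint of $\Omega_k$ to $\kappa/|\det A|$. Part (b) follows from this formula, from (20), and from $AC\subset\alpha_r(AC)\subset\mathrm{conv}(AC)$. □

The averaging in (b) cannot be omitted. The area of $\alpha_r(C)$ is not even continuous in $C$, as the vertices of a triangle of circumradius $r$ show.

## 6 Discussion

The polynomial volume assumption goes beyond the conditions of Steiner and Federer only in unstable ways. A non-convex set with a polynomial volume for all radii loses that property under almost every linear map. For a set of positive reach, the parameter $R$ of the assumption is, in general position, exactly the reach. A set of reach zero, such as a polygon with a reentrant corner, loses the property on every interval $[0,R)$ under a generic smooth deformation.

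These statements concern exact polynomiality. They do not say that the bias of the minimum distance estimators is large after a small deformation.

Three questions remain open. The first is whether, for each $d\ge3$, a fixed finite family of matrices suffices in Theorem 2(c) for all compact sets. The second is whether the ball can be replaced by an arbitrary smooth, strictly convex gauge body; Step 3 of Lemma 2 uses the Euclidean structure in an essential way. The third is whether Theorem 3 holds within a finite-dimensional family of deformations, for instance quadratic maps close to the identity on $S$.
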